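# The Rate of Weiszfeld's Method: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2015, Beck and Sabach published an explicit $O(1/k)$ bound on the error in function values of Weiszfeld's method for the Fermat-Weber problem. The bound applies when no anchor is optimal and the method is started by a Vardi-Zhang step from the best anchor. We give a short, self-contained proof of this theorem, with the same assumptions and the same constant. The starting point turns out to be a weighted centroid of the anchors, like every later iterate, so one inequality for centroids governs both. The proof uses no gradients, subgradients or descent lemma. The same inequality yields Kuhn's convergence theorem for sequences that avoid the anchors.

**Key words:** Fermat-Weber problem, rate of convergence, weighted centroid, Weiszfeld's method.

**Mathematics Subject Classification:** 90C25, 90B85, 65K05.

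## 1 Introduction

The search for a point with the least total distance to several given points, called anchors, began with Fermat in the 17th century. The best known numerical answer was given by Weiszfeld [1] in 1937: move repeatedly to a weighted average of the anchors, dividing the weight of each anchor by its current distance. The rule breaks down when one of these distances vanishes, and much of the later theory deals with this difficulty. In 1973, Kuhn [2] proved convergence for sequences that never meet an anchor. Ostresh [3] (1978) and Vardi and Zhang [4] (2001) showed how to step away from a non-optimal anchor. Beck and Sabach [5] (2015) used this step as an initialization and obtained a non-asymptotic rate of convergence with an explicit constant.

The purpose of this paper is to give a simpler proof of the last result, [5, Theorem 8.2]. We replace the distances in Weiszfeld's rule by arbitrary positive *radii*, and prove one inequality for the resulting centroid. One choice of radii describes an ordinary iteration, and another describes the step away from an anchor. The triangle inequality and a telescoping sum then finish the proof.

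Section 2 states the theorem, and Section 3 reviews its original proof and the earlier ideas that we use. The new proof is in Section 4. Section 5 gives two further applications of the inequality.

## 2 The Problem and the Theorem of Beck and Sabach

Let $\mathcal A=\{\mathbf a_1,\ldots,\mathbf a_m\}$ be a set of $m$ distinct anchors in the Euclidean space $\mathbb R^d$. Let $\omega_1,\ldots,\omega_m>0$ be weights, with sum $\omega$. The Fermat-Weber problem is

$$\min_{\mathbf x\in\mathbb R^d}\Big\{f(\mathbf x)=\sum_{i=1}^m\omega_i\|\mathbf x-\mathbf a_i\|\Big\}.\tag{FW}$$

Since $f$ is continuous and coercive, it has a minimizer $\mathbf x^*$, and we write $f^*=f(\mathbf x^*)$. For $\mathbf y\notin\mathcal A$, set

$$L(\mathbf y)=\sum_{i=1}^m\frac{\omega_i}{\|\mathbf y-\mathbf a_i\|},\qquad T(\mathbf y)=\frac1{L(\mathbf y)}\sum_{i=1}^m\frac{\omega_i\mathbf a_i}{\|\mathbf y-\mathbf a_i\|}.$$

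Choose $p$ with $f(\mathbf a_p)=\min_i f(\mathbf a_i)$, and set

$$\mathbf R_p=\sum_{i\ne p}\omega_i\frac{\mathbf a_p-\mathbf a_i}{\|\mathbf a_p-\mathbf a_i\|},\qquad L(\mathbf a_p)=\sum_{i\ne p}\frac{\omega_i}{\|\mathbf a_p-\mathbf a_i\|}.$$

It is classical that $\|\mathbf R_p\|>\omega_p$ when $\mathbf a_p$ is not optimal. To see this, bound each $\|\mathbf x-\mathbf a_i\|$, $i\neq p$, from below by the inner product of $\mathbf x-\mathbf a_i$ with the unit vector along $\mathbf a_p-\mathbf a_i$. This gives

$$f(\mathbf x)\ge f(\mathbf a_p)+\langle\mathbf R_p,\mathbf x-\mathbf a_p\rangle+\omega_p\|\mathbf x-\mathbf a_p\|,$$

so $\|\mathbf R_p\|\le\omega_p$ would make $\mathbf a_p$ optimal. Hence, when no anchor is optimal, the following initialization is well defined and $t_p>0$.

> **Weiszfeld's Method with the starting point of [5]**
>
> **Initialization.**
> $$\mathbf x_0=\mathbf a_p+t_p\mathbf d_p,\qquad \mathbf d_p=-\frac{\mathbf R_p}{\|\mathbf R_p\|},\qquad t_p=\frac{\|\mathbf R_p\|-\omega_p}{L(\mathbf a_p)}.\tag{1}$$
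>
> **General Step** $(k=0,1,\ldots)$**.** $\quad\mathbf x_{k+1}=T(\mathbf x_k)$.

The next statement contains both Theorem 8.1 and Theorem 8.2 of [5].

**Theorem 2.1** (Sublinear rate of convergence)**.** Suppose that no anchor is an optimal solution of (FW). Let $\mathbf x_0$ be given by (1), and put

$$M=\frac{2L(\mathbf a_p)\,\omega^2}{(\|\mathbf R_p\|-\omega_p)^2}.$$

Then $\mathbf x_k\notin\mathcal A$ and $L(\mathbf x_k)\le M$ for all $k\ge0$. For every upper bound $\bar L$ of $\{L(\mathbf x_k)\}_{k\ge0}$, and in particular for $\bar L=M$,

$$f(\mathbf x_k)-f^*\le\frac{\bar L}{2k}\|\mathbf x_0-\mathbf x^*\|^2,\qquad k\ge1.\tag{2}$$

## 3 The Original Proof and Related Work

The only complete proof of Theorem 2.1 known to us is the one in [5]. It treats the iteration as a gradient method and develops three separate arguments.

- **The iteration.** An auxiliary function gives monotonicity and a descent lemma. The gradient inequality then gives a three-point inequality and Fejér monotonicity [5, Lemmas 3.1, 3.2, 5.1, 5.2 and Corollaries 3.1, 5.1].
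- **The starting point.** The decrease $f(\mathbf a_p)-f(\mathbf x_0)$ is estimated by a long computation [5, Lemma 7.1 and Appendix B].
- **The distance to the anchors.** This is bounded through the subdifferential of $f$ at each anchor [5, Lemmas 8.1, 8.2].

Nguyen [6] (2018) follows the first of these arguments in the analysis of a projected method in Hilbert space.

Several ingredients of our proof are known. Completing the square, as in (5) below, is the device of Kuhn's monotonicity proof [2]; see also [7, Section 3]. Treating the radii as free variables underlies the alternating minimization view of reweighted least squares. Beck [8] (2015) and Pillutla, Kakade and Harchaoui [9] (2022) used that view to obtain rates for smoothed variants of the method.

The closest general argument is that of Mairal [10, Lemma 2.1 and Proposition 2.3] (2013). He obtains a three-point inequality, and from it an $O(1/k)$ rate, by comparing a strongly convex majorant at its minimizer and at an arbitrary point. Our lemma follows this pattern. Mairal assumes that the majorization error has a Lipschitz gradient, which fails here at the anchors. The overall plan of keeping the iterates away from the anchors and then telescoping is that of [5].

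The simplification comes from two observations, which we have not seen used for this purpose. First, the majorization error is a weighted sum of squared differences of distances, so the triangle inequality bounds it. Second, the point (1) is itself a centroid: it is a Weiszfeld step from $\mathbf a_p$ in which *the vanishing distance is replaced by the length of the step*. Vardi and Zhang [4] treat this step with a second, nonsmooth majorant, whereas here it needs no separate analysis.

## 4 A Simple Proof of the Rate of Convergence

### 4.1 The Centroid Inequality

Given radii $r_1,\ldots,r_m>0$, we define their *centroid* to be the unique point $\mathbf z$ satisfying

$$\sum_{i=1}^m\frac{\omega_i}{r_i}(\mathbf z-\mathbf a_i)=\mathbf 0.\tag{3}$$

**Lemma 4.1** (Centroid inequality)**.** Let $\mathbf z$ be the centroid of the radii $r_1,\ldots,r_m>0$. Then, for every $\mathbf x\in\mathbb R^d$,

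$$2\big(f(\mathbf z)-f(\mathbf x)\big)\le\sum_{i=1}^m\frac{\omega_i}{r_i}\Big[\big(\|\mathbf x-\mathbf a_i\|-r_i\big)^2-\|\mathbf x-\mathbf z\|^2\Big].\tag{4}$$

*Proof.* Consider

$$Q(\mathbf x):=\sum_{i=1}^m\frac{\omega_i}{r_i}\big(\|\mathbf x-\mathbf a_i\|^2+r_i^2\big)=2f(\mathbf x)+\sum_{i=1}^m\frac{\omega_i}{r_i}\big(\|\mathbf x-\mathbf a_i\|-r_i\big)^2.\tag{5}$$

In the first expression, write $\mathbf x-\mathbf a_i=(\mathbf x-\mathbf z)+(\mathbf z-\mathbf a_i)$ and expand. The cross terms sum to zero by (3), so

$$Q(\mathbf z)=Q(\mathbf x)-\sum_{i=1}^m\frac{\omega_i}{r_i}\|\mathbf x-\mathbf z\|^2.\tag{6}$$

The second expression in (5) shows that $2f(\mathbf z)\le Q(\mathbf z)$. Substituting that expression for $Q(\mathbf x)$ in (6) now gives (4). □

### 4.2 Proof of Theorem 2.1

*Step 1: An ordinary iteration.* For $\mathbf y\notin\mathcal A$, the centroid of the radii $r_i=\|\mathbf y-\mathbf a_i\|$ is $T(\mathbf y)$. The triangle inequality gives $\big|\|\mathbf x-\mathbf a_i\|-r_i\big|\le\|\mathbf x-\mathbf y\|$. Hence, by (4), for every $\mathbf x$,

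$$2\big(f(T(\mathbf y))-f(\mathbf x)\big)\le L(\mathbf y)\big(\|\mathbf x-\mathbf y\|^2-\|\mathbf x-T(\mathbf y)\|^2\big).\tag{7}$$

Taking $\mathbf x=\mathbf y$ shows that $f(T(\mathbf y))\le f(\mathbf y)$.

*Step 2: The starting point.* Take $r_i=\|\mathbf a_p-\mathbf a_i\|$ for $i\ne p$, and $r_p=t_p$. The centroid of these radii is $\mathbf x_0$, because (1) gives

$$\sum_{i=1}^m\frac{\omega_i}{r_i}(\mathbf x_0-\mathbf a_i)=\mathbf R_p+\big(L(\mathbf a_p)t_p+\omega_p\big)\mathbf d_p=\mathbf R_p+\|\mathbf R_p\|\mathbf d_p=\mathbf 0.$$

Apply (4) with $\mathbf x=\mathbf a_p$. The bracket equals $0$ for $i=p$ and $-t_p^2$ for $i\ne p$. Therefore

$$\Delta:=f(\mathbf a_p)-f(\mathbf x_0)\ge\tfrac12L(\mathbf a_p)t_p^2=\frac{\omega^2}{M}>0.\tag{8}$$

*Step 3: The distance to the anchors.* Suppose that $f(\mathbf y)\le f(\mathbf x_0)$. By the triangle inequality and the choice of $p$, for every $i$,

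$$\omega\|\mathbf y-\mathbf a_i\|\ge f(\mathbf a_i)-f(\mathbf y)\ge f(\mathbf a_i)-f(\mathbf x_0)\ge\Delta.\tag{9}$$

Thus $\mathbf y\notin\mathcal A$ and $L(\mathbf y)\le\omega^2/\Delta\le M$. By Step 1, also $f(T(\mathbf y))\le f(\mathbf y)\le f(\mathbf x_0)$. By induction, all the iterates avoid $\mathcal A$ and satisfy $L(\mathbf x_k)\le M$, and $\{f(\mathbf x_k)\}_{k\ge0}$ is nonincreasing.

*Step 4: Summation.* For $0\le n<k$, we have $0\le f(\mathbf x_k)-f^*\le f(\mathbf x_{n+1})-f^*$. Hence (7), with $\mathbf y=\mathbf x_n$ and $\mathbf x=\mathbf x^*$, gives

$$\frac{2\big(f(\mathbf x_k)-f^*\big)}{\bar L}\le\frac{2\big(f(\mathbf x_{n+1})-f^*\big)}{L(\mathbf x_n)}\le\|\mathbf x_n-\mathbf x^*\|^2-\|\mathbf x_{n+1}-\mathbf x^*\|^2.$$

Adding these $k$ inequalities proves (2). □

**Remark 4.1.** Steps 1, 2 and 3 replace the three arguments listed in Section 3, in that order. In particular, Step 2 replaces all of Appendix B of [5]. Inequalities (8) and (9) are also the two estimates behind the accelerated method of [5, Section 9], so its analysis is shortened as well. We do not change the rest of that analysis, which combines smoothing with a known accelerated gradient scheme.

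## 5 Further Uses of the Centroid Inequality

### 5.1 Kuhn's Convergence Theorem

From an arbitrary starting point, the iterates may approach an anchor. The proofs in [2, 5] handle this case through the optimality condition at that anchor. Reading (4) term by term makes the condition unnecessary. As in [5, Theorem 5.1], the anchors may be collinear.

**Theorem 5.1** (Convergence of the iterates)**.** Let $\mathbf x_0$ be arbitrary, let $\mathbf x_{k+1}=T(\mathbf x_k)$, and suppose that $\mathbf x_k\notin\mathcal A$ for all $k\ge0$. Then $\{\mathbf x_k\}_{k\ge0}$ converges to a minimizer of $f$.

*Proof.* We first use the Fejér argument of [5]. For $k\ge1$ the iterates lie in the convex hull of $\mathcal A$, so they have a cluster point $\bar{\mathbf x}$. By Step 1 the function values are nonincreasing, and so $f(\bar{\mathbf x})\le f(\mathbf x_k)$ for all $k$. Then (7) with $\mathbf x=\bar{\mathbf x}$ shows that $\|\mathbf x_k-\bar{\mathbf x}\|$ is nonincreasing. Hence $\mathbf x_k\to\bar{\mathbf x}$.

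Now fix $\mathbf x\ne\bar{\mathbf x}$, and apply (4) with $r_i=\|\mathbf x_k-\mathbf a_i\|$ and $\mathbf z=\mathbf x_{k+1}$. If $\mathbf a_i\ne\bar{\mathbf x}$, then $r_i$ has a positive limit, and the $i$-th term is at most

$$\frac{\omega_i}{r_i}\big(\|\mathbf x-\mathbf x_k\|^2-\|\mathbf x-\mathbf x_{k+1}\|^2\big),$$

which tends to $0$. If $\mathbf a_i=\bar{\mathbf x}$, then $\|\mathbf x_{k+1}-\mathbf a_i\|\le r_i$ and $r_i\to0$. For large $k$ this gives

$$0\le\|\mathbf x-\mathbf a_i\|-r_i\le\|\mathbf x-\mathbf a_i\|-\|\mathbf x_{k+1}-\mathbf a_i\|\le\|\mathbf x-\mathbf x_{k+1}\|,$$

so the $i$-th term is nonpositive. Letting $k\to\infty$ in (4) yields $f(\bar{\mathbf x})\le f(\mathbf x)$. □

### 5.2 Spaces of Nonpositive Curvature

Apart from the treatment of the starting point, Section 4 uses the linear structure only to obtain (6), and there an inequality suffices.

Let $(H,\rho)$ be a Hadamard space, that is, a complete CAT(0) space. We use the following known result [11, Theorem 2.4]. For $\mathbf a_1,\ldots,\mathbf a_m\in H$ and $c_1,\ldots,c_m>0$, the function $\sum_ic_i\rho(\cdot,\mathbf a_i)^2$ has a unique minimizer $\mathbf z$, called the barycenter, and

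$$\sum_{i=1}^mc_i\rho(\mathbf z,\mathbf a_i)^2\le\sum_{i=1}^mc_i\big(\rho(\mathbf x,\mathbf a_i)^2-\rho(\mathbf x,\mathbf z)^2\big)\qquad\text{for all }\mathbf x\in H.\tag{10}$$

Put $f=\sum_i\omega_i\rho(\cdot,\mathbf a_i)$. For $\mathbf y\notin\mathcal A$, let $T(\mathbf y)$ be the exact barycenter for the weights $c_i=\omega_i/\rho(\mathbf y,\mathbf a_i)$.

**Corollary 5.1** (Rate in Hadamard spaces)**.** Suppose that $\mathbf x_0\in H$ satisfies $\Delta:=\min_if(\mathbf a_i)-f(\mathbf x_0)>0$, and let $\mathbf x^*$ minimize $f$. Then the iterates $\mathbf x_{k+1}=T(\mathbf x_k)$ avoid the anchors, and

$$f(\mathbf x_k)-f(\mathbf x^*)\le\frac{\omega^2\rho(\mathbf x_0,\mathbf x^*)^2}{2k\Delta},\qquad k\ge1.$$

*Proof.* Replace norms of differences by $\rho$ throughout. Inequality (10) gives (6) with "$\le$" in place of "$=$", so (4) holds for the barycenter with weights $\omega_i/r_i$. Steps 1, 3 and 4 use only (4), the triangle inequality and $\Delta>0$. They therefore apply with $\bar L=M=\omega^2/\Delta$. □

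## 6 Conclusions

The step from a non-optimal anchor and the ordinary Weiszfeld step are both centroids, and they differ only in the choice of radii. Applying one inequality to these two choices proves the theorem of Beck and Sabach with its original assumptions and constant. The inequality also gives Kuhn's theorem. In Hadamard spaces it gives an $O(1/k)$ rate, provided that the barycenters are exact and the starting value is below the value at every anchor.
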